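\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\B}{\mathsf B}
\newcommand{\Bf}{\mathsf B^{\mathrm{fr}}}
\newcommand{\Vp}{V^{\mathrm{ps}}}
\newcommand{\gf}{\gamma_*^{\mathrm{fr}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{Optimal Contextual Swap Regret Minimization for Every Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
We determine the minimax contextual swap regret of every class of bounded losses, up to a factor of $24$. The answer is given by a static covering quantity that we call the binning number $\B(\gamma)$. Against $M$ experts, the optimal regret per round over $T$ rounds has the order of the value $\gamma$ at which $\B(\gamma)\ln M$ crosses $T$. We assume nothing about the shape of the losses; the lower bound requires $M$ to be at least a fixed polynomial in $T$ and the number of actions. This shows that multi-scale binning, which \citet{hsw} introduced for convex losses on an interval, has a general form that is always optimal. The linear programming relaxation of the binning number characterizes pseudo swap regret in the same way, and one parameter-free algorithm attains this second rate for every loss class up to a logarithmic factor. As corollaries, Lipschitz convex losses on an interval have minimax contextual swap regret $\Theta(\sqrt{T\ln M\ln(T/\ln M)})$ but minimax pseudo swap regret $\Theta(\sqrt{T\ln M})$, and no non-trivial loss class has a rate below $T^{1/3}$.
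\end{abstract}

\section{Introduction}

A predictor has low swap regret if, for each of its predictions, no other action would have done much better on the rounds where that prediction was made \citep{blum-mansour}. \emph{Contextual} swap regret allows the replacement to be a hypothesis, or expert, whose advice changes from round to round. Minimizing it is the online form of swap-agnostic learning, which is closely tied to multicalibration and omniprediction \citep{gkr,garg}.

The achievable rate depends on the losses in a delicate way. Making predictions on a fine grid keeps the rounding error small, but each distinct prediction gets its own comparator and accumulates its own sampling error. The best compromise has been sought separately for the squared loss \citep{garg,lss}, for proper losses on binary outcomes \citep{oko}, and, without contexts, for linear, smooth and strongly convex losses \citep{full-swap}. For Lipschitz convex losses on $[0,1]$, the standard analysis with a single grid gives $\widetilde O(T^{2/3})$. \citet{hsw} obtained $O(\sqrt T\log T)$ swap regret by using grids of all scales at once, a technique they call \emph{multi-scale binning}. Their choice of scale rests on the quantiles of a distribution on $[0,1]$, so it is specific to that setting.

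This leaves two basic questions. What property of a loss class determines its swap regret? And is choosing good bins all there is to the problem, or can a predictor gain more by adapting to its past errors? For external regret with expert advice, loss-by-loss answers to such questions go back to \citet{vovk} and \citet{hkw}. To our knowledge, no analogue is known for swap regret.

\subsection{Our Contributions}

We answer both questions for contextual swap regret.

\begin{problem}[Contextual swap regret minimization]
\label{prob:main}
Let $A$ be a set of $N\ge2$ actions, let $\cL\subseteq[0,1]^A$ be any non-empty class of losses, and let $T,M\ge2$ be integers. In each round $t=1,\ldots,T$, with both players seeing the whole history,
\begin{enumerate}
\item adversary announces the advice $f_{t,1},\ldots,f_{t,M}\in A$ of $M$ experts;
\item predictor chooses a distribution $\rho_t$ on $A$;
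\item adversary chooses $\ell_t\in\cL$, and then the prediction $p_t\sim\rho_t$ is drawn.
\end{enumerate}
The predictor wants to minimize the expectation of
\begin{equation}
\label{eq:regret}
\sum_{b\in A}\ \max_{j\in[M]}\ \sum_{t=1}^T w_t(b)\big(\ell_t(b)-\ell_t(f_{t,j})\big).
\end{equation}
This is the \emph{swap regret} when $w_t(b)=\I[p_t=b]$, and the \emph{pseudo swap regret} when $w_t(b)=\rho_t(b)$. We write $V$ and $\Vp$ for the two minimax values.
\end{problem}

If the experts are the $N$ constant actions, these are the notions studied by \citet{hsw} and \citet{full-swap}, respectively.

Our complexity measure asks how much one must know about a random loss in order to beat a given action. Throughout, $\pi$ denotes a finitely supported distribution on $\cL$. A \emph{channel} $P$ assigns to each loss $\ell$ a distribution $P_\ell$ on $A$. We write $I(\pi,P)$ for the mutual information, in nats, between $\ell\sim\pi$ and $a\sim P_\ell$. For $b\in A$ and $\gamma>0$, define
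\begin{equation}
\label{eq:rate}
I_\gamma(\pi,b):=\min\big\{I(\pi,P)\ :\ \E_{\ell\sim\pi}\E_{a\sim P_\ell}[\ell(b)-\ell(a)]\ge\gamma\big\},
\end{equation}
with $\min\emptyset=\infty$. This is a value of the rate-distortion function of $\pi$ \citep{shannon}.

\begin{definition}[Binning numbers]
A \emph{binning} assigns a size $n_b>0$ to each action $b$. The \emph{binning number} and the \emph{fractional binning number} of $\cL$ are
\begin{align}
\B(\gamma)&:=\inf\Big\{\sum\nolimits_b n_b\ :\ \max\nolimits_{b}\, n_bI_\gamma(\pi,b)\ge1\text{ for every }\pi\Big\},\label{eq:B}\\
\Bf(\gamma)&:=\inf\Big\{\sum\nolimits_b n_b\ :\ \sum\nolimits_{b} n_bI_\gamma(\pi,b)\ge1\text{ for every }\pi\Big\}.\label{eq:Bf}
\end{align}
\end{definition}

Both numbers depend only on $\cL$ and $\gamma$. They are non-increasing in $\gamma$, vanish for $\gamma>1$, and satisfy $\Bf\le\B$. We set
\[
m:=T/\ln M,\qquad \gamma_*:=\inf\{\gamma>0:\B(\gamma)\le m\},\qquad \gf:=\inf\{\gamma>0:\Bf(\gamma)\le m\}.
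\]

\begin{theorem}
\label{thm:main}
For every loss class $\cL$, every $T\ge2$ and every $M\ge(NT)^{18}$,
\[
\frac{\gamma_*T}{12}\le V\le2\gamma_*T\qquad\text{and}\qquad\frac{\gf T}{12}\le\Vp\le2\gf T.
\]
The upper bounds hold for every $M\ge2$.
\end{theorem}

The upper bounds are attained by fixing a binning before the first round. No other strategy gains more than a constant factor. The condition on $M$ reads $\ln M=\Omega(\log(NT))$, and we have not optimized the constant. The upper bounds apply to context-free swap regret by taking $M=N$. The lower bounds use experts whose advice varies, so we do not claim a characterization of the context-free problem.

For pseudo swap regret, the predictor need not be told the binning.

\begin{theorem}
\label{thm:efficient}
There is an algorithm that, given only a finite class $\cL$ and the numbers $T$ and $M$, has pseudo swap regret at most $16\log_2N\cdot\max\{1,2\gf T\}$ on every sequence. It solves $\mathsf{poly}(N,T)$ convex programs of size $\mathsf{poly}(N,|\cL|)$ and otherwise performs $\mathsf{poly}(N,|\cL|,M,T)$ elementary operations.
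\end{theorem}

For $M\ge(NT)^{18}$, this bound is $O(\log N)\cdot(1+\Vp)$, whatever the loss class is.

\subsubsection{Implications to Specific Losses}

The binning numbers are often easy to compute, and they give rates with no logarithmic slack.

\begin{corollary}
\label{cor:rates}
Let $A=\{0,h,2h,\ldots,1\}$ with $h=2^{-\lceil\log_2T\rceil}$, and let $y$ range over $[0,1]$. Suppose $M\ge T^{54}$ and $m=T/\ln M$ exceeds a sufficiently large constant.
\begin{enumerate}
\item For all $1$-Lipschitz convex losses, and also for the median scores $|p-y|$ alone,
\[
V=\Theta\big(\sqrt{T\ln M\cdot\ln m}\big)\qquad\text{and}\qquad\Vp=\Theta\big(\sqrt{T\ln M}\big).
\]
\item For the losses $|p-y|^q$ with $q\in(1,2]$, both values are $\Theta\big(T^{1/(q+1)}(\ln M)^{q/(q+1)}\big)$. Here all constants may depend on $q$.
\item For the posted-price losses $1-p\cdot\I[p\le y]$, both values are $\Theta\big(T^{2/3}(\ln M)^{1/3}\big)$.
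\end{enumerate}
\end{corollary}

The first two items also hold for $A=[0,1]$. Indeed, rounding to the grid changes each loss by $O(1/T)$, and merging predictions cannot increase a sum of maxima. The first item shows that the price paid by \citet{hsw} for using logarithmically many scales is unavoidable in the presence of experts. It also separates swap regret from pseudo swap regret for median prediction.

Mixable losses have external regret bounded independently of $T$ \citep{vovk}. Nothing of the kind happens here.

\begin{corollary}
\label{cor:barrier}
For any $\pi_0,\pi_1$, let $\pi_x:=(1-x)\pi_0+x\pi_1$ and $\beta(x):=\min_a\E_{\ell\sim\pi_x}\ell(a)$. Define $\Delta:=\beta(1/2)-(\beta(1/3)+\beta(2/3))/2$. If $(NT)^{18}\le M\le e^T$, then $V$ and $\Vp$ are both at least $c\,\Delta\,T^{1/3}(\ln M)^{2/3}$, where $c>0$ is an absolute constant.
\end{corollary}

If one action minimizes every loss in $\cL$, playing it gives no regret. Otherwise the Bayes risk is not affine in $\pi$, so it has a kink along some segment and $\Delta>0$ for a suitable pair. Thus the squared loss has the smallest exponent of any non-trivial loss.

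Finally, the proof of Theorem~\ref{thm:main} does not use that the gain $\ell(b)-\ell(a)$ is a difference. It applies unchanged to any gain $u_b(a,\ell)\in[-1,1]$ with at most $N$ advice values $a$, provided each $b$ has an advice value whose gain is identically zero. Taking $a\in\{-1,0,1\}$ times an identification function gives the same characterization for $\ell_1$ swap multicalibration of an arbitrary property \citep{hlss}.

\subsection{Technical Overview}

\paragraph{From Width to Information.}
Choosing one of $M$ experts in hindsight conveys at most $\ln M$ nats about the losses. If the losses are drawn from $\pi$, beating $b$ by $\gamma$ takes $I_\gamma(\pi,b)$ nats per round. The best expert can therefore keep up this advantage for about $\ln M/I_\gamma(\pi,b)$ rounds. Giving $b$ size $n_b$ amounts to setting aside $\gamma n_b\ln M$ regret for it, after which $b$ is safe to play whenever $n_bI_\gamma(\pi,b)\ge1$. For convex losses on an interval, $1/I_\gamma$ is controlled by the length of the set of near-optimal actions, which corresponds to the width used by \citet{hsw}. The upper bound follows by running one soft maximum per action, with temperature $\gamma n_b$.

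\paragraph{Challenge with Adaptive Predictors.}
A general predictor does not commit to any binning. It can enlarge bins over time, stop using a prediction when the noise has been favorable, or cancel old errors with new ones. For calibration without contexts, cancellation provably improves the exponent \citep{dagan}. Moreover, an arbitrary loss class has no geometry from which to build a hard instance by hand.

\paragraph{Reading a Binning off the Regret.}
Our adversary constructs a binning on the predictor's behalf. It makes $n_b$ proportional to the regret that it has already secured against $b$. While the total regret is small, this binning is too small to be feasible, so some $\pi$ violates it, and the adversary plays that $\pi$. Under $\pi$, the more regret an action carries, the less information is needed to beat it. This is exactly what allows a fixed information budget to keep producing regret at rate $\Omega(\gamma)$. Experts that are active only on an interval of time make the secured regret permanent.

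\paragraph{A Universal Codebook.}
The channels in \eqref{eq:rate} look at the loss, whereas experts must speak first, in full view of the predictor. We construct one list of $e^K\cdot\mathsf{poly}(N,T)$ strings that matches every sequence of random choices of total relative entropy at most $K$, for all additive objectives simultaneously. Since the guarantee covers all objectives, the predictor gains nothing from seeing the list. The key step is a reverse Chernoff bound that loses only a polynomial factor and needs no assumption on the summands.

\paragraph{Efficient Algorithm via Online Covering.}
The program \eqref{eq:Bf} has infinitely many constraints. However, whenever the soft maximum predictor fails to find a good move, duality hands it a violated constraint. We then enlarge the binning multiplicatively, as in online set cover \citep{alon}.

\subsection{Related Work}

Further discussion of earlier work appears in Appendix~\ref{sec:related}.

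\section{Preliminaries}

We write $\Delta_A$ for the set of distributions on $A$, and we abbreviate $u_b(a,\ell):=\ell(b)-\ell(a)$ and $\bar\ell_\pi(a):=\E_{\ell\sim\pi}\ell(a)$. The \emph{gain} of a channel $P$ against $b$ is $\E_{\ell\sim\pi}\E_{a\sim P_\ell}u_b(a,\ell)$.

We use standard facts from information theory \citep{cover}. For a distribution $Q$ and a function $g$ on a finite set,
\begin{equation}
\label{eq:dv}
\ln\E_Qe^{g}=\max_P\big\{\E_Pg-\KL(P\|Q)\big\}.
\end{equation}
We have $I(\pi,P)=\min_Q\E_{\ell\sim\pi}\KL(P_\ell\|Q)$, with the minimum attained at the output distribution $Q=\E_{\ell\sim\pi}P_\ell$. The mutual information is convex in $P$ and is at most $\ln N$. We also use data processing and the inequality $\KL\le\chi^2$.

The next lemma is the minimax theorem of \citet{sion} when $\cL$ is finite. The general case follows from the compactness of $\Delta_A$.

\begin{lemma}
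\label{lm:minimax}
Let $F(\rho,\ell)$ be continuous and convex in $\rho\in\Delta_A$ for each $\ell\in\cL$. Suppose that for every $\pi$ some $\rho$ satisfies $\E_{\ell\sim\pi}F(\rho,\ell)\le\gamma$. Then a single $\rho$ satisfies $F(\rho,\ell)\le\gamma$ for all $\ell\in\cL$.
\end{lemma}

\section{Upper Bound}
\label{sec:upper}

We prove the following lemma. Letting $\gamma$ decrease to $\gamma_*$ or $\gf$ gives the upper bounds in Theorem~\ref{thm:main}.

\begin{lemma}
\label{lm:upper}
For every $\gamma>0$, we have $V\le\gamma T+\gamma\B(\gamma)\ln M$ and $\Vp\le\gamma T+\gamma\Bf(\gamma)\ln M$.
\end{lemma}

\paragraph{Soft Maximum Predictor.}
Fix a binning $n$ and set $s_b:=\gamma n_b$. Let $R_{b,j}$ be the inner sum in \eqref{eq:regret} over the rounds played so far. Define
\[
\Phi:=\sum_{b\in A}s_b\ln\Big(\frac1M\sum_{j=1}^Me^{R_{b,j}/s_b}\Big).
\]
Initially $\Phi=0$, and at all times
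\begin{equation}
\label{eq:potential}
\sum_b\max_jR_{b,j}\le\Phi+\gamma\ln M\sum_bn_b.
\end{equation}
In round $t$, let $Q_b$ be the distribution of $f_{t,j}$ when $j$ is drawn with probability proportional to $e^{R_{b,j}/s_b}$. The round increases $\Phi$ by $\sum_b\psi_b(w_t(b),\ell_t)$, where
\[
\psi_b(w,\ell):=s_b\ln\E_{a\sim Q_b}e^{w\,u_b(a,\ell)/s_b}.
\]
This function is convex in $w$ and vanishes at $w=0$. For swap regret and pseudo swap regret, the expected increase is therefore, respectively,
\[
F(\rho,\ell):=\sum_b\rho(b)\psi_b(1,\ell)\qquad\text{and}\qquad F^{\mathrm{ps}}(\rho,\ell):=\sum_b\psi_b(\rho(b),\ell).
\]
The predictor chooses $\rho_t$ so that the relevant function is at most $\gamma$ for every $\ell\in\cL$. To show that this is possible, we need the following lemma.

\begin{lemma}
\label{lm:step}
If $w\in[0,1]$ and $w\le n_bI_\gamma(\pi,b)$, then $\E_{\ell\sim\pi}\psi_b(w,\ell)\le\gamma w$.
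\end{lemma}
\begin{proof}
For each $\ell$, let $P_\ell$ attain the maximum in \eqref{eq:dv} for $Q_b$ and $g=wu_b(\cdot,\ell)/s_b$. Let $G$ be the gain of the resulting channel. Then
\[
\E_{\ell\sim\pi}\psi_b(w,\ell)=wG-s_b\E_{\ell\sim\pi}\KL(P_\ell\|Q_b)\le wG-s_bI(\pi,P).
\]
If $G\le\gamma$, we are done. Otherwise, consider the channel that follows $P$ with probability $\gamma/G$ and outputs $b$ with the remaining probability. Its gain is $\gamma$, so convexity gives $I_\gamma(\pi,b)\le(\gamma/G)I(\pi,P)$. Hence $s_bI(\pi,P)\ge Gn_bI_\gamma(\pi,b)\ge wG$, and the expectation is at most zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:upper}]
Suppose $n$ is feasible in \eqref{eq:B}. Given $\pi$, let $\rho$ be the point mass on an action with $n_bI_\gamma(\pi,b)\ge1$. Lemma~\ref{lm:step} gives $\E_{\ell\sim\pi}F(\rho,\ell)\le\gamma$.

Suppose instead that $n$ is feasible in \eqref{eq:Bf}. Given $\pi$, there is a distribution $\rho$ with $\rho(b)\le n_bI_\gamma(\pi,b)$ for all $b$. Lemma~\ref{lm:step} gives $\E_{\ell\sim\pi}F^{\mathrm{ps}}(\rho,\ell)\le\gamma$.

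In both cases Lemma~\ref{lm:minimax} provides the required $\rho_t$, so $\E\Phi\le\gamma T$ after $T$ rounds. Apply \eqref{eq:potential} and take the infimum over $n$.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

The lower bounds in Theorem~\ref{thm:main} follow from the next lemma by letting $\gamma$ increase to $\gamma_*$ or $\gf$. When that number is zero, the constant experts already make the regret non-negative.

\begin{lemma}
\label{lm:lower}
Let $M\ge(NT)^{18}$. If $\B(\gamma)>m$, then $V\ge\gamma T/12$. If $\Bf(\gamma)>m$, then $\Vp\ge\gamma T/12$.
\end{lemma}

\subsection{A Universal Codebook}

Let $U$ denote the uniform distribution on $[L]$ or on $[L]^T$, as appropriate.

\begin{lemma}
\label{lm:codebook}
For all integers $L,T\ge2$ and every $K\ge0$, there is a set $\cC\subseteq[L]^T$ of size at most $5e^K(LT)^3$ with the following property. For all functions $g_1,\ldots,g_T:[L]\to\R$ and all distributions $P_1,\ldots,P_T$ on $[L]$ with $\sum_t\KL(P_t\|U)\le K$,
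\[
\max_{c\in\cC}\sum_{t=1}^Tg_t(c_t)\ge\sum_{t=1}^T\E_{P_t}g_t.
\]
\end{lemma}
\begin{proof}
Write $g(z):=\sum_tg_t(z_t)$, $\theta:=\sum_t\E_{P_t}g_t$, and $E:=\{z\in[L]^T:g(z)\ge\theta\}$. We first show that
\begin{equation}
\label{eq:reverse}
U(E)\ge\frac{e^{-K}}{4LT}.
\end{equation}
We may assume $U(E)<1/2$. For $\lambda\ge0$, define the product distribution $U_\lambda(z):=L^{-T}e^{\lambda g(z)}/\E_Ue^{\lambda g}$. All maximizers of $g$ lie in $E$, so $U_\lambda(E)\to1$ as $\lambda\to\infty$. By continuity, we can fix $\lambda>0$ with $U_\lambda(E)=1/2$. Applying \eqref{eq:dv} to the product of the $P_t$ gives $\E_Ue^{\lambda g}\ge e^{\lambda\theta-K}$. Therefore
\begin{equation}
\label{eq:outside}
U_\lambda(z')\le e^KL^{-T}\quad\text{for every }z'\notin E.
\end{equation}

Draw $\xi,\xi'$ independently from $U_\lambda$ and let $\eta^t:=(\xi'_1,\ldots,\xi'_t,\xi_{t+1},\ldots,\xi_T)$. Each $\eta^t$ has distribution $U_\lambda$. With probability $1/4$ we have $\eta^0\in E$ and $\eta^T\notin E$. Hence for some $t$,
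\[
\Pr[\eta^{t-1}\in E,\ \eta^t\notin E]\ge\frac1{4T}.
\]
The strings $\eta^{t-1}$ and $\eta^t$ agree outside coordinate $t$, so on this event the pair takes at most $L|E|$ values. By \eqref{eq:outside}, each value has probability at most $e^KL^{-T}$. This proves \eqref{eq:reverse}.

Now encode each coordinate of a string by its indicator vector, so that $[L]^T\subseteq\R^{LT}$. After absorbing $\theta$ into $g_1$, every set $E$ is cut out by a homogeneous halfspace. These halfspaces have VC dimension $LT$. By the lemma of \citet{sauer}, there are at most $(L^T+1)^{LT}\le e^{(LT)^2}$ possible sets $E$. A sample of $\lceil4e^K(LT)^3\rceil$ independent uniform strings misses a given set satisfying \eqref{eq:reverse} with probability less than $e^{-(LT)^2}$. Some sample therefore meets all such sets, and we take it as $\cC$.
\end{proof}

\subsection{Gains under a Budget}

The following deterministic lemma compares the total gain of a sequence with the best gain that is affordable within a fixed budget.

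\begin{lemma}
\label{lm:budget}
Let $K>0$, $x_1,\ldots,x_T\in\R$ and $\kappa_1,\ldots,\kappa_T\in[0,K/2]$. Let $H_t$ be the maximum of $\sum_{i\in J}x_i$ over all intervals $J\subseteq[t]$, possibly empty, with $\sum_{i\in J}\kappa_i\le K$. Then
\[
\sum_{t=1}^Tx_t\le2H_T+\frac2K\sum_{t=1}^TH_{t-1}\kappa_t.
\]
\end{lemma}
\begin{proof}
The sequence $H_t$ is non-negative and non-decreasing. Split $[T]$ into consecutive blocks, closing a block as soon as its total cost $\sum\kappa_t$ reaches $K/2$. This gives closed blocks $J_1,\ldots,J_k$ and a possibly empty remainder, each of cost at most $K$. The last closed block and the remainder together contribute at most $2H_T$. For $i<k$, the block $J_{i+1}$ has cost at least $K/2$, so
\[
\sum_{t\in J_i}x_t\le H_{\max J_i}\le\frac2K\sum_{t\in J_{i+1}}H_{t-1}\kappa_t.
\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{The Adversary}

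We treat the two notions of regret together. Set $K:=\frac12\ln M$ and $L:=N(T+1)$, so that $\ln L\le K/2$. Let $\cC$ be the codebook of Lemma~\ref{lm:codebook} with budget $K+1$.

\paragraph{Experts.}
There is one expert for each triple $(b,J,c)$, where $b\in A$, $J\subseteq[T]$ is a possibly empty interval, and $c\in\cC$. Since $L\le\frac32NT$, their number is at most
\[
NT^2\cdot5e^{K+1}(LT)^3\le46N^4T^8\sqrt M\le(NT)^9\sqrt M\le M.
\]
We fill the remaining slots with duplicates.

\paragraph{Strategy.}
For each round $t$ and action $b$, the adversary records a gain $x_{t,b}$ and a cost $\kappa_{t,b}$. Let $H_{t,b}$ be obtained from these sequences as in Lemma~\ref{lm:budget}. Round $t$ is \emph{active} if $\sum_bH_{t-1,b}\le\gamma T/8$. In an inactive round, every expert $(b,J,c)$ advises $b$, the loss is arbitrary, and all recorded gains and costs are zero. In an active round, the adversary takes the following steps.
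\begin{enumerate}
\item Set $n_{t,b}:=4H_{t-1,b}/(\gamma K)$. These numbers sum to at most $T/(2K)=m$. After adding a small positive constant to each, they form a binning that is infeasible by the hypothesis of Lemma~\ref{lm:lower}. So there is $\pi_t$ such that all $I_\gamma(\pi_t,b)$ are finite and
\begin{equation}
\label{eq:violated}
\max_bn_{t,b}I_\gamma(\pi_t,b)<1\quad\text{(swap regret)},\qquad\sum_bn_{t,b}I_\gamma(\pi_t,b)<1\quad\text{(pseudo)}.
\end{equation}
\item For each $b$, let $P^{t,b}$ be a channel attaining $I_\gamma(\pi_t,b)$, and let $Q^{t,b}$ be its output distribution. Choose a map $\alpha_{t,b}:[L]\to A$ that takes each value $a$ at least $\lfloor NTQ^{t,b}(a)\rfloor+1$ times. The image $\widehat Q^{t,b}$ of $U$ under this map satisfies
\begin{equation}
\label{eq:rounded}
\widehat Q^{t,b}(a)\ge\max\Big\{\frac1L,\ e^{-1/T}Q^{t,b}(a)\Big\}.
\end{equation}
\item Let expert $(b,J,c)$ advise $\alpha_{t,b}(c_t)$ if $t\in J$, and $b$ otherwise.
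\item Draw $\ell_t\sim\pi_t$ with fresh randomness. After the round, record
\[
x_{t,b}:=w_t(b)\,\E_{a\sim P^{t,b}_{\ell_t}}u_b(a,\ell_t),\qquad\kappa_{t,b}:=\I[w_t(b)>0]\Big(\KL\big(P^{t,b}_{\ell_t}\big\|\widehat Q^{t,b}\big)-\frac1T\Big)_+.
\]
\end{enumerate}
By \eqref{eq:rounded}, we have $\kappa_{t,b}\le\ln L\le K/2$ and
\begin{equation}
\label{eq:cost}
\kappa_{t,b}\le\I[w_t(b)>0]\,\KL\big(P^{t,b}_{\ell_t}\big\|Q^{t,b}\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:lower}]
Let $S:=\sum_bH_{T,b}$. We first show that the regret \eqref{eq:regret} is at least $S$ on every transcript.

Fix $b$ and an interval $J$ attaining $H_{T,b}$. For each active round $t\in J$ with $w_t(b)>0$, define $g_t(z):=w_t(b)u_b(\alpha_{t,b}(z),\ell_t)$. Let $P_t$ be the distribution on $[L]$ obtained by drawing $a\sim P^{t,b}_{\ell_t}$ and then a uniform element of $\alpha_{t,b}^{-1}(a)$. Then
\[
\E_{P_t}g_t=x_{t,b},\qquad\KL(P_t\|U)=\KL\big(P^{t,b}_{\ell_t}\big\|\widehat Q^{t,b}\big)\le\kappa_{t,b}+1/T.
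\]
In all other rounds, set $g_t:=0$ and $P_t:=U$. The total relative entropy is at most $K+1$. Lemma~\ref{lm:codebook} gives $c\in\cC$ with $\sum_tg_t(c_t)\ge H_{T,b}$. The left side is exactly the regret of $b$ to expert $(b,J,c)$. Summing over $b$ proves the claim.

It remains to bound $\E S$. In an active round, conditioned on the history and on $w_t$, the loss $\ell_t$ has distribution $\pi_t$. Each channel $P^{t,b}$ has gain at least $\gamma$, and $\sum_bw_t(b)=1$. Together with \eqref{eq:cost}, this gives the conditional bounds
\[
\E\sum_bx_{t,b}\ge\gamma,\qquad\E\sum_bn_{t,b}\kappa_{t,b}\le\sum_{b:\,w_t(b)>0}n_{t,b}I_\gamma(\pi_t,b)<1.
\]
The last inequality follows from \eqref{eq:violated}, because for swap regret the sum has only one term.

Let $\tau$ be the number of active rounds. Apply Lemma~\ref{lm:budget} to each $b$, substitute $2H_{t-1,b}/K=\gamma n_{t,b}/2$, sum over $b$, and take expectations. We obtain
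\[
\gamma\,\E\tau\le2\,\E S+\frac\gamma2\,\E\tau.
\]
With $q:=\Pr[\tau=T]$, this gives $\E S\ge q\gamma T/4$. On the other hand, $S\ge0$ always, and $S>\gamma T/8$ whenever some round is inactive. Hence
\[
\E S\ge\max\Big\{\frac q4,\frac{1-q}8\Big\}\gamma T\ge\frac{\gamma T}{12}.\qedhere
\]
\end{proof}

\section{Efficient Algorithm}
\label{sec:efficient}

We now prove Theorem~\ref{thm:efficient}. The algorithm learns both the binning and the value of $\gamma$ as it plays.

\paragraph{Prediction Algorithm.}
The algorithm runs in phases, starting with $\gamma=1/T$. At the beginning of each phase it sets $R_{b,j}=0$ and $n_b=m/N$ for all $b$ and $j$. In each round, it proceeds as follows.
\begin{enumerate}
\item Form $F^{\mathrm{ps}}$ as in Section~\ref{sec:upper} and solve $\min_\rho\max_{\ell\in\cL}F^{\mathrm{ps}}(\rho,\ell)$. If the value is at most $\gamma$, play a minimizer and go to the next round.
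\item Otherwise, take an optimal dual solution $\pi$, so that $\E_{\ell\sim\pi}F^{\mathrm{ps}}(\rho,\ell)>\gamma$ for all $\rho$. Update
\[
n_b\leftarrow n_b\Big(1+\frac{I_\gamma(\pi,b)}{\ln N}\Big)\quad\text{for every }b,
\]
and return to Step 1. If this would bring the number of updates in the phase above $6m\ln N\log_2N$, instead double $\gamma$, start a new phase, and return to Step 1.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
In Step 2 we have $\sum_bn_bI_\gamma(\pi,b)<1$, since otherwise Lemma~\ref{lm:step} would give some $\rho$ with $\E_{\ell\sim\pi}F^{\mathrm{ps}}(\rho,\ell)\le\gamma$. In particular, each $I_\gamma(\pi,b)$ is finite and hence at most $\ln N$. After $k$ updates in a phase, the total size is therefore at most $m(1+x)$, where $x:=k/(m\ln N)\le6\log_2N$.

By the power mean inequality, increasing $s_b$ cannot increase $\Phi$. Each round increases $\Phi$ by at most $\gamma$. By \eqref{eq:potential}, the pseudo swap regret of a phase is at most
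\[
\gamma T+\gamma\ln M\cdot m(1+6\log_2N)\le8\gamma T\log_2N.
\]

We claim that a phase with $\gamma>\gf$ is never abandoned. For $\varepsilon>0$, let $n^*$ be feasible in \eqref{eq:Bf} with total size at most $m+\varepsilon$. Since $\ln(1+z)\ge z\ln2$ on $[0,1]$, each update increases $\sum_bn^*_b\ln n_b$ by at least $\ln2/\ln N$. After any number $k$ of updates, each $n_b$ has grown by a factor of at most $N(1+x)$. Hence
\[
mx\ln2\le(m+\varepsilon)\ln\big(N(1+x)\big).
\]
Letting $\varepsilon\to0$ gives $2^x\le N(1+x)$. As $1+x\le2^{x/2}$ for $x\ge6$, this forces $x\le6\log_2N$. So the limit on the number of updates is never exceeded, which proves the claim.

The last phase thus has $\gamma\le\max\{1/T,2\gf\}$. The quantity \eqref{eq:regret} is subadditive over phases, and summing the geometric series gives the regret bound. There are $O(\log T)$ phases with $O(T\log^2N)$ updates each. Step 1 and the computation of each $I_\gamma(\pi,b)$ are convex programs.
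\end{proof}

\section{Computing Binning Numbers}
\label{sec:examples}

The following lemma reduces our corollaries to short calculations. When we describe a binning, the actions we do not mention receive an arbitrarily small size.

\begin{lemma}
\label{lm:tools}
\begin{enumerate}
\item[(a)] Let $s>0$. Suppose that for every $a$, we have $|\ell(b)-\ell(a)|\le D_a$ on the support of $\pi$ and $\bar\ell_\pi(b)-\bar\ell_\pi(a)+D_a^2/(2s)\le\gamma/2$. Then $I_\gamma(\pi,b)\ge\gamma/(2s)$.
\item[(b)] If $\bar\ell_\pi(b)-\bar\ell_\pi(a)\ge\gamma$ for some $a$, then $I_\gamma(\pi,b)=0$.
\item[(c)] If a distribution $\pi'\le2\pi$ and an action $a$ satisfy $\bar\ell_{\pi'}(b)-\bar\ell_{\pi'}(a)\ge G\ge2\gamma$, then $I_\gamma(\pi,b)\le2\gamma\,\chi^2(\pi'\|\pi)/G$.
\item[(d)] Suppose $\pi^1,\ldots,\pi^k$ satisfy $I_\gamma(\pi^i,b)\le\iota$ for all $i$ and $b$, and each $b$ has $I_\gamma(\pi^i,b)>0$ for at most two indices $i$. Then $\Bf(\gamma)\ge k/(2\iota)$.
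\end{enumerate}
\end{lemma}
\begin{proof}
For (a), Hoeffding's lemma gives $\E_{\ell\sim\pi}e^{u_b(a,\ell)/s}\le e^{\gamma/(2s)}$ for all $a$. Take any channel of gain at least $\gamma$. Applying \eqref{eq:dv} to the joint law of $(\ell,a)$ and the product of its marginals gives $I(\pi,P)\ge\gamma/s-\gamma/(2s)$.

For (b), use a constant channel. For (c), let $q:=\gamma/G\le1/2$. Output $a$ with probability $q\pi'(\ell)/\pi(\ell)$, and $b$ otherwise. The gain is at least $qG=\gamma$. Since $\KL\le\chi^2$, the information is at most $q\chi^2(\pi'\|\pi)/(1-q)$. For (d), add up the $k$ constraints in \eqref{eq:Bf}.
\end{proof}

\subsection{Losses on an Interval}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We have $N\le2T$, so $M\ge(NT)^{18}$. We estimate the binning numbers for $8h\le\gamma\le\gamma_0$, where $\gamma_0$ is a small constant. The resulting critical values tend to zero with $1/m$ and are $\Omega(m^{-2/3})$. Since $h\le1/m$, they lie in this range when $m$ is large, and the rates follow from Theorem~\ref{thm:main}.

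\paragraph{Convex losses.}
We show that $\B(\gamma)=\Theta(\gamma^{-2}\log(1/\gamma))$ and $\Bf(\gamma)=\Theta(\gamma^{-2})$.

For the upper bounds, let $x^*$ minimize $\bar\ell_\pi$ on $[0,1]$, and put $e(x):=\bar\ell_\pi(x)-\bar\ell_\pi(x^*)$. The set $J:=\{x:e(x)\le\gamma/4\}$ is an interval of length $w\ge\gamma/4$. Fix $b\in J\cap A$, and set $s:=8w/\gamma$ and $D_a:=|a-b|$. If $D_a\le2w$, then $D_a^2/(2s)\le\gamma/4$. If $D_a>2w$, then $|a-x^*|>D_a/2>w$, and convexity gives $e(a)\ge\gamma D_a/(8w)\ge D_a^2/(2s)$. In both cases the condition of Lemma~\ref{lm:tools}(a) holds, so
\[
I_\gamma(\pi,b)\ge\frac{\gamma^2}{16w}\quad\text{for every }b\in J\cap A.
\]
Since $|J\cap A|\ge w/(2h)$, the uniform binning $n_b=32h/\gamma^2$ is feasible in \eqref{eq:Bf}. Its total size is $O(\gamma^{-2})$.

For \eqref{eq:B} we use the dyadic grids of \citet{hsw}. For each power of two $r\in[\gamma/8,1]$, add $32r/\gamma^2$ to the size of every multiple of $r$. The interval $J$ contains a multiple of the $r$ with $r\le w<2r$, so this binning is feasible. Each of the $O(\log(1/\gamma))$ scales contributes $O(\gamma^{-2})$ to its size.

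For the lower bounds, we use only median scores. Fix $r\in[3\gamma,1/4]$ and $v\in A\cap[0,1/4]$, and let $\theta:=\gamma/r\in[4\gamma,1/3]$. Let $\pi$ put mass $(1+\theta)/2$ on $y=v$ and the rest on $y=1$. Then $\bar\ell_\pi(b)-\bar\ell_\pi(v)\ge\theta|b-v|$, so $I_\gamma(\pi,b)=0$ unless $|b-v|<r$.

Let $\pi'$ exchange the two masses. Then $\pi'\le2\pi$ and $\chi^2(\pi'\|\pi)\le\frac92\theta^2$. If $|b-v|<r$, then $b<1/2$, and action $1$ beats $b$ by at least $\theta/2$ under $\pi'$. Lemma~\ref{lm:tools}(c) gives $I_\gamma(\pi,b)\le18\gamma^2/r$. Taking $r=1/4$ shows that $\Bf(\gamma)\ge1/(72\gamma^2)$.

A binning feasible in \eqref{eq:B} must have an action of size at least $r/(18\gamma^2)$ in each window $(v-r,v+r)$. At least $1/(12r)$ of these windows are disjoint. Therefore
\[
\sum_bn_b=\int_0^\infty|\{b:n_b\ge z\}|\,\mathrm dz\ge\int_{3\gamma}^{1/4}\frac1{12r}\cdot\frac{\mathrm dr}{18\gamma^2}=\Omega\big(\gamma^{-2}\log(1/\gamma)\big).
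\]

\paragraph{Power losses.}
We show that both binning numbers are $\Theta(\gamma^{-1-1/q})$. On $[0,1]$, these losses and their mixtures are $2$-Lipschitz and $\mu$-strongly convex, with $\mu:=q(q-1)$. They exceed each of their tangent lines by at most $2z^q$ at distance $z$ from the point of tangency.

Define $x^*$ and $e$ as before, and note that $e'(x^*)=0$. A fixed set of $O(\gamma^{-1/q})$ actions contains, for every $\pi$, some $b$ with $e(b)\le\gamma/4$. With $D_a:=2|a-b|$ and $s:=8/\mu$,
\[
\frac{D_a^2}{2s}\le\frac\mu2(a-x^*)^2+\frac\mu2(b-x^*)^2\le e(a)+\frac\gamma4.
\]
By Lemma~\ref{lm:tools}(a), it suffices to give each of these actions size $16/(\mu\gamma)$.

For the lower bound, fix $v\in A\cap[1/3,2/3]$. Let $\pi$ put mass $1/2$ on $y=v$, and split the rest between $0$ and $1$ so that $\bar\ell_\pi'(v)=0$. Both endpoints receive mass at least $1/6$. We have $\bar\ell_\pi(b)-\bar\ell_\pi(v)\ge|b-v|^q/2$, so $I_\gamma(\pi,b)=0$ unless $|b-v|<(2\gamma)^{1/q}$.

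Let $\pi'$ move mass $1/6$ from $0$ to $1$. Then $\pi'\le2\pi$, $\chi^2(\pi'\|\pi)\le1$, and
\[
\bar\ell_{\pi'}(v+z)\le\bar\ell_{\pi'}(v)-z/6+2z^q\quad\text{for }z\in[0,1/3].
\]
For small $\gamma_0$, some action therefore beats every $b$ in the window by a positive constant depending only on $q$. Lemma~\ref{lm:tools}(c) gives $I_\gamma(\pi,b)=O(\gamma)$. Now apply Lemma~\ref{lm:tools}(d) to $\Omega(\gamma^{-1/q})$ values of $v$ with disjoint windows.

\paragraph{Posted prices.}
We show that both binning numbers are $\Theta(\gamma^{-3})$. Lowering a price by at most $\gamma/4$ loses at most $\gamma/4$ in revenue. So a fixed set of $O(1/\gamma)$ prices contains a $\gamma/4$-optimal price for every $\pi$. By Lemma~\ref{lm:tools}(a) with $D_a=1$ and $s=2/\gamma$, size $4/\gamma^2$ suffices for each.

For the lower bound, fix $v\in A\cap[1/4,1/2]$ and let $\pi$ be uniform on $y\in\{v,2v\}$. Both $v$ and $2v$ are optimal prices, and $I_\gamma(\pi,b)=0$ outside $(v-\gamma,v]\cup(2v-2\gamma,2v]$. If $b\le v$, move mass $4\gamma$ to $2v$ and compare $b$ with the price $2v$. If $b>v$, move mass $4\gamma$ to $v$ and compare $b$ with the price $v$. In both cases the advantage is at least $2\gamma$ and $\chi^2=64\gamma^2$, so $I_\gamma(\pi,b)\le64\gamma^2$. Apply Lemma~\ref{lm:tools}(d) to $\Omega(1/\gamma)$ values of $v$ spaced at least $\gamma$ apart.
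\end{proof}

\subsection{A Lower Bound for All Losses}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
By Theorem~\ref{thm:main} and $m\ge1$, it suffices to show that $\Bf(\gamma)\ge(\Delta/\gamma)^{3/2}/72$ for $0<\gamma\le\Delta/9$.

The function $\beta$ is concave and piecewise linear, so $\nu:=-\beta''$ is a measure with finitely many atoms. Define
\[
D(x,r):=\beta(x)-\frac{\beta(x-r)+\beta(x+r)}2=\frac12\int(r-|z-x|)_+\,\mathrm d\nu(z).
\]
This formula gives $\nu([1/3,2/3])\ge12\Delta$ and $\nu([x-r/2,x+r/2])\le4D(x,r)/r$.

Set $r_j:=2^{-j}\sqrt{\gamma/\Delta}\le1/3$ for $j\ge0$. Let $X_j$ be the set of atoms $x\in[1/3,2/3]$ for which $j$ is the smallest index with $D(x,r_j)<\gamma$. Within any interval of length $r_j/2$, the set $X_j$ has mass at most $4\gamma/r_j$. In particular $\nu(X_0)\le4\gamma/r_0^2=4\Delta$, so $\nu(X_j)\ge8\Delta2^{-j}$ for some $j\ge1$.

Fix this $j$ and let $r:=2r_j$. Going from left to right, greedily select points of $X_j$ that are at least $r$ apart. If $k$ points are selected, then $k$ intervals of length $r$ cover $X_j$. Thus $\nu(X_j)\le16k\gamma/r_j$, which gives $k\ge\Delta r_j^2/(2\gamma r_0)$. Every selected point $x$ satisfies $D(x,r)\ge\gamma$.

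For a selected $x$, view $\pi_x$ as the even mixture of $\pi_{x-r}$ and $\pi_{x+r}$. Consider the channel that samples the component from its posterior given $\ell$ and outputs an optimal action for that component. Its gain against every $b$ is at least $D(x,r)\ge\gamma$. By data processing, its information is at most $r^2/(x(1-x))\le18r_j^2$.

Finally, $I_\gamma(\pi_x,b)>0$ requires $e_b(x):=\bar\ell_{\pi_x}(b)-\beta(x)<\gamma$. The function $e_b$ is convex and non-negative. If it were below $\gamma$ at three selected points, the middle one would satisfy
\[
D(x,r)=\frac{e_b(x-r)+e_b(x+r)}2-e_b(x)<\gamma,
\]
a contradiction. Lemma~\ref{lm:tools}(d) now gives $\Bf(\gamma)\ge k/(36r_j^2)\ge(\Delta/\gamma)^{3/2}/72$.
\end{proof}

\appendix
\section{Related Work}
\label{sec:related}

\subsection{Swap Regret Minimization}

Keeping one experts algorithm per action is due to \citet{blum-mansour}, and \citet{ito} proves a tight lower bound for unstructured losses. \citet{ddfg} and \citet{pr} treat very large action sets. \citet{full-swap} and \citet{hsw} exploit the structure of the losses through discretization, and our binning number abstracts the construction in the latter paper. \citet{rst} give general bounds for notions such as $\Phi$-regret in terms of sequential complexities. Controlling a soft maximum by solving a zero-sum game in each round follows \citet{amf}.

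\subsection{Contextual Swap Regret and Multicalibration}

\citet{gkr} introduce swap-agnostic learning. \citet{garg} and \citet{lss} give online algorithms for the squared loss, and \citet{hlss} study swap multicalibration of elicitable properties. The closest work on rates is by \citet{oko}, who considers proper losses on binary outcomes. He obtains $\widetilde O(T^{1/3}(\log M)^{2/3})$ for those that are convex and Lipschitz, square-root rates for bounded ones, and a square-root lower bound for a V-shaped loss. Several of these works also provide oracle efficiency, or guarantees for many losses at once, neither of which we address.

Cancellation of errors is the main difficulty in lower bounds without contexts \citep{qv,dagan}. \citet{collina} overcome it for multicalibration by using contexts that reveal the conditional mean of the outcome. Our experts similarly know the distribution of the next loss. We add the choice of this distribution from the regret already incurred, and the codebook, which together handle arbitrary losses.

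\subsection{Information and Fast Rates}

Bounding the advantage of a data-dependent choice by mutual information, as in Lemma~\ref{lm:tools}(a), follows \citet{rz}. The exponential moment bound in its proof is a form of the central condition of \citet{central}, here with a separate parameter for each action. Lemma~\ref{lm:codebook} is a random covering argument in the tradition of \citet{shannon}, and exponential tilting is the classical route to lower bounds on large deviations. The version we prove is non-asymptotic and uniform over all additive objectives, which is what the interaction with an adaptive predictor requires.

\end{document}
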